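\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{Theo}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\B}{\mathcal{B}}
\newcommand{\oi}{\omega_{\mathrm{int}}}
\DeclareMathOperator{\av}{av}
\allowdisplaybreaks
\begin{document}

\title{The Price of Secure Exact Repair: A Square-Root Law for General Distributed Storage Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In an $(n,k,d)$ distributed storage system with exact repair, any $k$ nodes recover a file and any $d$ nodes rebuild a lost node. The file can be hidden from an adversary who reads $\ell<k$ nodes (Type-I) by storing a fraction $1/(k-\ell)$ of its size on each node. If the adversary reads the repair data of these nodes (Type-II), the storage must grow by a factor $1+\omega$, even with unlimited repair bandwidth. We study this price $\omega$ for arbitrary codes, linear or not, with unrestricted keys.

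We determine $\omega$ up to absolute constant factors for all $1\le\ell<k\le d<n$, and this result holds even for randomized, interactive repair. For the usual one-way repair, we determine $\omega$ up to a factor $1+o(1)$ whenever $\min(\ell,k-\ell)=o(d)$. In particular, let $s=d-k+1$ and $\ell=o(k)$. Then $\omega\sim2\sqrt{\ell/k}-s/k$ for $s\le\sqrt{k\ell}$, and $\omega\sim\ell/s$ for $s\ge\sqrt{k\ell}$. Far above this threshold, no code improves on secure minimum storage regenerating (MSR) codes by more than a term exponentially small in $\min(s,k)^2/(k\ell)$. The main tool is a new information theoretic outer bound for exact repair with $k<d$. Finally, for $\ell=k-2$ and all $(n,k,d)$ we find the entire Type-II storage-bandwidth tradeoff. We do not obtain the exact tradeoff for general parameters.
\end{abstract}

\section{Introduction}
A distributed storage system (DSS) spreads a file of size $\B$ over $n$ nodes of capacity $\alpha$. Any $k$ nodes must suffice to recover the file, and a failed node is rebuilt by downloading $\beta$ units from each of $d$ helpers. Dimakis \emph{et al.} \cite{Dimakis} showed that $\alpha$ and $\beta$ trade off against each other. The two ends of the tradeoff are the minimum storage regenerating (MSR) point and the minimum bandwidth regenerating (MBR) point. Under \emph{exact} repair, the new node must hold the same data as the failed one. Without secrecy, the exact-repair tradeoff is now known for $k=d$ \cite{TianKD} and for $k=4$ \cite{Mohajer}. For general $k<d$, the cascade codes of \cite{Cascade} are known to be optimal among linear codes \cite{TianLin}.

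Repair also creates a security problem, first studied in \cite{Pawar}. A Type-I adversary reads the contents of $\ell$ nodes. A Type-II adversary reads everything downloaded to repair $\ell$ nodes, which may be much more than these nodes store. With enough bandwidth, ramp secret sharing protects a file of size $(k-\ell)\alpha$ against the first adversary, and this is optimal. Against the second, write the largest secure file size as $(k-\ell)\alpha/(1+\omega)$. We call $\omega$ the \emph{price of secure repair}.

Tandon, Amuru, Clancy and Buehrer \cite{Tandon} showed that this price is positive and can be large. They found both tradeoffs for $n\le4$, and for the $(n,n-1,n-1)$-DSS with $\ell=n-2$, where $\omega=n-2$. In all their cases the secure MBR code of \cite{SRK} is the only efficient Type-II code. Later work gave sufficient conditions for this behavior \cite{Shao,YLSY}, and the exact condition when $k=d=n-1$ \cite{YLSY}. Shao \emph{et al.} \cite{Shao} also found a tradeoff with two corner points, for $(n,k,d,\ell)=(7,6,6,1)$. For $k=d$, the secure determinant codes of \cite{Elmahdy} give an inner bound with about $\sqrt{d/\ell}$ corner points, whose optimality is left open there.

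A second line of work assumes that the underlying code is an MSR code. Put $s=d-k+1$. For linear MSR codes, the secure file size is at most $(k-\ell)(1-1/s)^\ell\alpha$ \cite{Goparaju}, and this size is attained \cite{Rawat,RK}. See \cite{HPX} for properties of nonlinear MSR codes. These bounds do not determine $\omega$, because the code that stores a \emph{secure} file most compactly need not be an MSR code.

As an example, take $k=d=100$ and $\ell=1$. An MSR code leaks the whole file in one repair, and the MBR code doubles the storage. A third option is an MSR code designed for recovery from only $91$ nodes. It wastes some storage but leaks far less, and its price is $0.223$. Can some other code, perhaps a nonlinear one, do much better? More generally, how does the price depend on $k$, $d$ and $\ell$? Our bounds give $\omega\ge0.19$ in this example, and they show that the third option is asymptotically optimal for every $d$ when $\ell=o(k)$.

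The contributions are as follows. None of them assumes linearity.
\begin{enumerate}
\item For all parameters, $\omega$ lies between $1/2$ and $8$ times an explicit expression. The lower bound allows interaction with the new node and private randomness at the helpers.
\item We find $\omega$ up to a factor $1+o(1)$ whenever $\min(\ell,k-\ell)=o(d)$. For $\ell=o(k)$ it follows a square-root law, with a transition at $s=\sqrt{k\ell}$.
\item For $\ell=o(k)$ and $s\gg\sqrt{k\ell}$, the bound of \cite{Goparaju} for linear MSR codes holds for \emph{all} codes, up to an exponentially small term. The proof rests on a new outer bound for exact repair with $k<d$.
\item For $\ell=k-2$ and all $(n,k,d)$ we determine the whole Type-II tradeoff.
\end{enumerate}

Section~\ref{Model} gives the model and Section~\ref{Results} states the theorems. Section~\ref{Intuition} proves the first converse and explains the ideas behind the others. Section~\ref{Achievability} describes the codes, and Section~\ref{Conclusion} concludes. The remaining converse proofs are in the Appendix.

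\section{System Model}\label{Model}
Throughout, $1\le\ell<k\le d<n$. We write $[j]=\{1,\dots,j\}$, $W_A=(W_i)_{i\in A}$, and
\begin{align}
s=d-k+1,\qquad \kappa=k-\ell .
\end{align}
The file $F$, with $H(F)=\B>0$, and the node contents $W_1,\dots,W_n$ are jointly distributed finite random variables. Thus the encoder may use any random keys, and the keys need not be recoverable from $k$ nodes. We require
\begin{align}
H(W_i)\le\alpha,\qquad H(F|W_K)=0\quad\text{whenever }|K|=k.\label{SM:store}
\end{align}
For each node $j$ and each set $\mathcal H$ of $d$ other nodes, helper $i\in\mathcal H$ sends a message $S_{ij}$, which may depend on $\mathcal H$. These messages satisfy
\begin{align}
H(S_{ij}|W_i)=0,\qquad H(S_{ij})\le\beta,\qquad H\big(W_j\,|\,(S_{ij})_{i\in\mathcal H}\big)=0.\label{SM:repair}
\end{align}
We call this \emph{one-way} repair. It is the model of \cite{Tandon}, and it is assumed unless stated otherwise. We write $S_{A\to j}=(S_{ij})_{i\in A\setminus\{j\}}$.

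\subsection{Adversarial Models}
\begin{itemize}
\item Type-I security: $I(F;W_L)=0$ for every set $L$ of $\ell$ nodes.
\item Type-II security: for every such $L$, the file is independent of the collection of all messages sent to the nodes of $L$, over all helper sets.
\end{itemize}
The Type-II capacity $\B^S_{II}(\alpha,\beta)$ is the supremum of $\B$ under (\ref{SM:store}), (\ref{SM:repair}) and Type-II security. As usual, $(\alpha,\beta,\B)$ may be scaled by a common factor. When $\beta$ is unrestricted, the Type-I capacity is $\kappa\alpha$ \cite{Pawar}. The price of secure repair is therefore
\begin{align}
\omega=\inf\Big(\frac{\kappa\alpha}{\B}-1\Big),\label{defomega}
\end{align}
where the infimum is over all Type-II secure codes, with any $\beta$.

\subsection{Interactive Repair}
In the more general \emph{interactive} model, a repair is a finite sequence of messages, spoken in a fixed order by the helpers and the new node. A helper's message is drawn at random from a distribution that depends on its own content and on all earlier messages. The distribution of a message from the new node depends only on the earlier messages. The transcript must determine the lost content. Different repairs use independent randomness, and the adversary sees one transcript for each of $\ell$ nodes. Let $\oi$ be the infimum (\ref{defomega}) in this model. One-way repair is a special case, so $\oi\le\omega$.

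Helpers have no private channels to each other. With such channels the problem is different \cite{HuangBruck}.

\subsection{Reduction to a Symmetric System}
In every converse we keep only $d+1$ nodes, each repaired by the other $d$. Let $T_j$ be the transcript of the repair of node $j$. For one-way repair, $T_j=S_{[d+1]\to j}$. Take one independent copy of the system for each permutation of the nodes, and combine the copies. This multiplies $\alpha,\beta,\B$ by the same factor and makes all joint entropies invariant under relabeling of the nodes. We assume this symmetry from now on.

Secrecy and file recovery give
\begin{align}
\B=H(F|T_{[\ell]})\le H(W_{[k]}|T_{[\ell]}).\label{basic}
\end{align}
For $0\le j\le\ell$, define
\begin{align}
a_j=H(W_{j+1}|T_{[j]}),\qquad b_j=\frac{I(W_{[d+1]};T_{j+1}|T_{[j]})}{d-j}.\label{defab}
\end{align}
After $j$ repairs have been observed, $a_j$ is the part of another node that is still hidden, and $b_j$ is the leakage per helper in one more repair. We have $a_0\le\alpha$, and $b_0\le\beta$ for one-way repair.

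\section{Main Results}\label{Results}
\begin{Theo}\label{Order}
For all $1\le\ell<k\le d<n$,
\begin{align}
\frac{\Lambda}{2}\le\oi\le\omega\le8\Lambda,\qquad\text{where}\quad
\Lambda=\frac{\ell}{s+\min(\kappa,\sqrt{\kappa\ell})}.
\end{align}
\end{Theo}
The converse is proved in Section~\ref{Intuition} and the upper bound in Section~\ref{Achievability}. In particular, interaction and private randomness can lower the price by at most a constant factor.

To state the sharp form of this law, let
\begin{align}
\omega_0=\min_{x\ge s}\Big(\frac{x-s}{k}+\frac{\ell}{x}\Big)=
\begin{cases}
2\sqrt{\ell/k}-s/k,& s\le\sqrt{k\ell},\\[2pt]
\ell/s,& s\ge\sqrt{k\ell}.
\end{cases}
\end{align}

\begin{Theo}\label{Sharp}
Consider any sequence of parameters $(n,k,d,\ell)$.
\begin{enumerate}
\item[(a)] If $\ell/k\to0$, then $\omega=(1+o(1))\,\omega_0$.
\item[(b)] If $\kappa/k\to0$ or $k/d\to0$, then both $\omega$ and $\oi$ equal $(1+o(1))\,\dfrac{2\ell}{2s+\kappa-1}$.
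\end{enumerate}
Moreover, $\omega\ge\dfrac{k-\ell}{d-\ell}\,\omega_0$ for all parameters.
\end{Theo}
The converse is in Section~\ref{ProofSharp}. Part (a) places no restriction on $n$ or $d$. Every sequence with $\min(\ell,k-\ell)=o(d)$ splits into subsequences covered by (a) and (b). The variable $x$ has a concrete meaning. The codes that attain (a) are MSR codes designed for recovery from $d+1-x$ nodes, with $\beta=\alpha/x$. When $s\ll\sqrt{k\ell}$, the prices of the MBR code and of the linear $(n,k,d)$ MSR codes exceed the optimum by unbounded factors.

\begin{Theo}\label{Expo}
Let $r=\lfloor\kappa s/(6\ell d)\rfloor$. For all parameters and all $\beta$,
\begin{align}
\B^S_{II}(\alpha,\beta)\le\kappa\alpha\left[\Big(1-\frac1s\Big)^{\ell}+\frac{2\ell}{s}\Big(1+\frac{s}{2k}\Big)^{-r}\right].\label{expo}
\end{align}
The first term, $\kappa\alpha(1-1/s)^\ell$, is achievable whenever $\beta\ge\alpha/s$.
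\end{Theo}
The converse is in Section~\ref{ProofExpo}. Suppose that $\ell=o(k)$ and $s\ge\sqrt{k\ell}$. From $d\le2\max(s,k)$ and $\ln(1+s/2k)\ge\min(s,k)/(3k)$ we get
\begin{align}
\Big(1+\frac{s}{2k}\Big)^{-r}\le\exp\Big(-(1-o(1))\frac{\min(s,k)^2}{36\,k\ell}\Big).\label{decay}
\end{align}
For instance, if $\ell$ and $d/k>1$ are fixed, the gap in Theorem~\ref{Expo} is exponentially small in $k$.

\begin{Theo}\label{Two}
Let $\ell=k-2\ge1$ and $A=\binom d2+\binom s2$. For all $n>d\ge k$,
\begin{align}
\B^S_{II}(\alpha,\beta)=\max\big\{(2s+1)x_1+2s^2x_2:\ x_1,x_2\ge0,\ \ dx_1+Ax_2\le\alpha,\ \ x_1+(d-1)x_2\le\beta\big\}.
\end{align}
\end{Theo}
The converse is in Section~\ref{ProofTwo}. Here $d=s+\ell+1$ and $A=s^2+\ell s+\binom{\ell+1}2$. Comparing $2s^2/A$ with $(2s+1)/d$ shows that there is a second corner point, besides the MBR point, exactly when $s^2>\ell s+(2s+1)\binom{\ell+1}{2}$. For $k=3$ this means $d\ge6$.

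\section{Converse for Theorem~\ref{Order} and Intuition behind the Other Proofs}\label{Intuition}
Whatever a helper reveals during a wiretapped repair is lost from its own hidden storage. A code must therefore reveal little in each repair, and this forces its nodes to be redundant. The following lemma expresses both effects. For one-way repair, inequalities of this kind appear in \cite{Shao,YLSY}. We prove them for interactive repair.

\begin{Lem}\label{Leak}
In the interactive model, for $0\le j\le\ell$ and $j<h\le k$,
\begin{align}
H(W_h|T_{[j]},W_{[h-1]})\le(d+1-h)\,b_j.\label{cut}
\end{align}
For $0\le j<\ell$ we have $a_{j+1}\le a_j-b_j$ and $b_{j+1}\le b_j$. Consequently,
\begin{align}
\alpha\ge a_\ell+\ell b_\ell,\qquad \B\le\sum_{i=0}^{\kappa-1}\min\big(a_\ell,(s+i)b_\ell\big).\label{simple}
\end{align}
\end{Lem}
\begin{IEEEproof}
Write $W=W_{[d+1]}$ and $T_h=(M_1,M_2,\dots)$. For a helper $i$, put
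\begin{align*}
c_i=\sum_{t:\ i\text{ speaks }M_t}I(W;M_t|M_{<t},T_{[j]}).
\end{align*}
In each term $W$ may be replaced by $W_i$, since $M_t$ is generated from $W_i$ and $M_{<t}$. Hence $c_i=0$ for $i\le j$, and
\begin{align}
c_i\le I(W_i;T_h|T_{[j]}).\label{ci}
\end{align}
The messages of the new node add no information about $W$. So the numbers $c_i$ of the $d-j$ helpers outside $[j]$ sum to $(d-j)b_j$.

Let $J$ be a set of $m$ of these helpers. Since $W_J$ is a function of $W$, conditioning on it cannot increase $I(W;M_t|M_{<t},T_{[j]})$. It makes this term zero when the speaker is in $J$. Thus $I(W;T_h|T_{[j]},W_J)\le\sum_{i\notin J}c_i$. Average over $J$ with $m=h-1-j$, and use symmetry. This gives
\begin{align}
I(W;T_h|T_{[j]},W_{[h-1]})\le(d+1-h)\,b_j.\label{cutI}
\end{align}
Since $W_h$ is a function of $W$ and also of $T_h$, (\ref{cut}) follows.

Summing (\ref{ci}) over $i$ with $h=j+1$ gives $b_j\le a_j-a_{j+1}$. Next, $T_{j+1}$ determines $W_{j+1}$, and the transcripts are independent given $W$. Therefore
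\begin{align*}
(d-j-1)b_{j+1}=I(W;T_{j+2}|T_{[j+1]})\le I(W;T_{j+2}|T_{[j]},W_{[j+1]})\le(d-j-1)b_j
\end{align*}
by (\ref{cutI}). These two facts give the first part of (\ref{simple}). For the second, expand (\ref{basic}) by the chain rule, and bound each term by $a_\ell$ and by (\ref{cut}).
\end{IEEEproof}

We now prove that $\oi\ge\Lambda/2$. Since $\B>0$, both $a_\ell$ and $b_\ell$ are positive. Let $x=a_\ell/b_\ell$ and $\mu=\min(\kappa,\sqrt{\kappa\ell})$. By (\ref{cut}), $x\le d-\ell<s+\kappa$. From (\ref{simple}),
\begin{align}
\frac{\kappa\alpha}{\B}\ge\frac{1+\ell/x}{1-\eta}\ge1+\frac\ell x+\eta,\qquad
\eta=\frac1{\kappa x}\sum_{i=0}^{\kappa-1}\max(x-s-i,0).
\end{align}
If $x\le2(s+\mu)$, then $\ell/x\ge\Lambda/2$. Otherwise $\mu<\kappa$, so $\mu=\sqrt{\kappa\ell}$, and also $x-s\ge x/2$. Comparing the sum with an integral gives $\eta\ge(x-s)^2/(2\kappa x)\ge x/(8\kappa)$. Hence
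\begin{align*}
\frac\ell x+\eta\ge\frac\ell x+\frac{x}{8\kappa}\ge\sqrt{\frac{\ell}{2\kappa}}=\frac{\ell}{\sqrt2\,\mu}\ge\frac\Lambda2 .
\end{align*}
This completes the converse for Theorem~\ref{Order}.

Lemma~\ref{Leak} uses repair only through a cut-set bound, which is too weak for the sharper results. For small $s$ and $\ell=o(k)$ it gives about $\sqrt{2\ell/k}$ in place of $2\sqrt{\ell/k}$. It also permits a code to reduce its leakage below the MSR value at a modest cost in redundancy. To exclude this, we ask how much of a helper's content is \emph{reused} in its messages to several different nodes. Low redundancy and low bandwidth together force some content to be reused many times. Reuse at the $s$ nodes outside a recovery set then forces more reuse, of multiplicity one lower, at the nodes inside it. Every node can play either role, so the amount of reused content grows geometrically as the multiplicity decreases. The total is limited by the size of the messages, and so the initial saving must be exponentially small. Lemma~\ref{Amp} in the Appendix makes this precise.

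\section{Achievability Proofs}\label{Achievability}
We use the standard precoding argument. Consider a linear code whose contents and messages are functions of a uniform vector $X$ in a space $E$ over $\mathbb F_q$, such that any $k$ nodes determine $X$. For each set $L$ of $\ell$ nodes, let $E_L$ be the subspace on which all messages to $L$ vanish. Suppose that $\dim E_L\ge\B$ for every $L$. For large $q$, there is a linear map $f:E\to\mathbb F_q^{\B}$ that is onto on every $E_L$, because this only requires $\binom n\ell$ nonzero polynomials in the entries of $f$ not to vanish. Then $F=f(X)$ is uniform given the adversary's view. So the code securely stores $\B$ symbols.

\subsection{Secure MBR and MSR Codes}
The secure MBR code of \cite{SRK} has
\begin{align}
\alpha=d,\quad\beta=1,\quad\B=\kappa s+\binom\kappa2,\qquad\text{so that}\quad\omega\le\frac{2\ell+\kappa-1}{2s+\kappa-1}.\label{MBR}
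\end{align}
Next let $x$ be an integer with $\max(s,2)\le x\le d-\ell$, and put $k'=d+1-x\le k$. A secure $(n,k',d)$ MSR code \cite{RK} has $\beta=\alpha/x$ and $\B=(k'-\ell)(1-1/x)^\ell\alpha$. It is also an $(n,k,d)$ code. Hence
\begin{align}
\frac1{1+\omega}\ge\Big(1-\frac{x-s}{\kappa}\Big)\Big(1-\frac1x\Big)^{\ell}\ge\Big(1-\frac{x-s}{\kappa}\Big)\Big(1-\frac\ell x\Big).\label{MSR}
\end{align}

For completeness we recall the construction, which uses the code of Ye and Barg \cite{YeBarg}. Choose distinct field elements $\lambda_{i,u}$ for $i\in[n]$ and $u\in[x]$. Node $i$ stores symbols $c_{i,v}$ for $v\in[x]^n$, subject to $\sum_i\lambda_{i,v_i}^tc_{i,v}=0$ for $0\le t<n-k'$. To repair node $j$, a helper sends the sums of its symbols along the $j$th coordinate of $v$. Sum the constraints along one such line. The $x$ lost symbols and the $n-1$ sums then form a word of an MDS code of dimension $k'-1+x=d$. Thus any $d$ helpers repair node $j$. Also, $W_j$ and any $k'-1$ messages determine all messages to $j$.

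The adversary's view is therefore determined by $W_L$ and by the messages to $L$ from $k'-\ell$ fixed other nodes. The messages from one such node have rank $\alpha-(1-1/x)^\ell\alpha$, since their kernel consists of the arrays that sum to zero along each of $\ell$ coordinates. As $\dim E=k'\alpha$, we get $\dim E_L\ge(k'-\ell)(1-1/x)^\ell\alpha$.

\subsection{Achievability for Theorems~\ref{Order}--\ref{Expo}}
For Theorem~\ref{Order}, let $\mu=\min(\kappa,\sqrt{\kappa\ell})$ and distinguish three cases.
\begin{itemize}
\item $s\ge\max(\mu,2\ell)$. With $x=s$, (\ref{MSR}) gives $\omega\le2\ell/s\le4\Lambda$.
\item $s<\max(\mu,2\ell)$ and $\kappa\ge9\ell$. Then $s<\mu$, and $\rho=\ell/\mu=\mu/\kappa$ is at most $1/3$. With $x=\lceil\mu\rceil$, (\ref{MSR}) gives $\omega\le(1-\rho)^{-2}-1\le4\rho\le8\Lambda$.
\item $s<\max(\mu,2\ell)$ and $\kappa<9\ell$. Then $s,\mu<3\ell$, so $\Lambda>1/6$. Now (\ref{MBR}) gives $\omega\le2\ell/(s+\kappa)+1\le8\Lambda$.
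\end{itemize}

For Theorem~\ref{Sharp}(a), take $x=\max(s,\lceil\sqrt{k\ell}\rceil)$, which is admissible once $\ell/k$ is small. Then $(x-s)/\kappa+\ell/x=(1+o(1))\omega_0$ and $\omega_0\to0$. So (\ref{MSR}) gives $\omega\le(1+o(1))\omega_0$. For part (b), use (\ref{MBR}) if $\kappa/k\to0$. If $k/d\to0$, take $x=s$, which gives $\omega\le\ell/(s-\ell)$. The choice $x=s$ also gives the last claim of Theorem~\ref{Expo}, which is trivial for $s=1$.

\subsection{Achievability for Theorem~\ref{Two}}
For $\kappa=2$, the code (\ref{MBR}) has $(\alpha,\beta,\B)=(d,1,2s+1)$. By space sharing, it remains to achieve $(A,d-1,2s^2)$. We precode a code that has the parameters of the second cascade mode \cite{Cascade}. The multilinear description is in the spirit of \cite{DLW}.

Let $U=\mathbb F_q^d$ and $u_i=(1,z_i,\dots,z_i^{d-1})$, with distinct $z_i$. Let $V$ be the span of the last $d-k$ coordinate vectors. Any $d$ of the $u_i$ span $U$, and any $k$ of them span a complement of $V$. Let $E$ consist of the trilinear forms $\phi(u;v,w)$ on $U$ that are alternating in $(v,w)$, vanish on $V\times V\times V$, and satisfy
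\begin{align}
\phi(u;v,w)=\phi(v;u,w)-\phi(w;u,v).\label{cyc}
\end{align}

\emph{Storage.} Node $i$ stores $\phi(u_i;\cdot,\cdot)$, which takes $\binom d2$ symbols, and the values $\phi(v;u_i,w)$ for $v,w\in V$. By (\ref{cyc}), the latter take only $\binom{d-k+1}2$ further symbols. Thus $\alpha=A$.

\emph{Repair.} Helper $i$ sends $\phi(u_i;u_j,\cdot)$ to node $j$. This linear form vanishes at $u_j$, so $\beta=d-1$. Any $d$ helpers determine $\phi(\cdot\,;u_j,\cdot)$. By (\ref{cyc}), this determines the content of node $j$.

\emph{File recovery.} Take a basis of $U$ made of a basis of $V$ and the vectors $u_i$ of $k$ given nodes. The value of $\phi$ on a basis triple is stored if the first argument is some $u_i$, or if exactly one argument is. If the last two arguments are of the form $u_i$, the value follows from (\ref{cyc}). The remaining values are zero.

\emph{Secrecy.} All messages to $L$ vanish on the forms that factor through $\bar U=U/\mathrm{span}(u_j:j\in L)$. Here $\dim\bar U=s+1$, and $V$ embeds in $\bar U$. On a space of dimension $m$, condition (\ref{cyc}) says that an alternating trilinear form vanishes, and it amounts to $\binom m3$ independent equations. This leaves a space of dimension $m\binom m2-\binom m3=2\binom{m+1}3$. Hence $\dim E_L\ge2\binom{s+2}3-2\binom s3=2s^2$, as required.

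\section{Conclusion}\label{Conclusion}
The extra storage needed to protect exact repair from a wiretapper is now known up to constant factors for all parameters, and asymptotically when $\min(\ell,k-\ell)=o(d)$. With few wiretapped nodes, one should use an MSR code whose repair degree exceeds its recovery threshold by at least about $\sqrt{k\ell}$, lowering that threshold if necessary. Nonlinear codes and extra bandwidth give no first-order improvement on this rule.

We have determined the exact tradeoff only for $\ell=k-2$. When $\ell$, $k-\ell$ and $d$ grow in proportion, our bounds fix the price only up to a constant factor. We also do not know whether the leading term $2\sqrt{\ell/k}$ remains correct for interactive repair.

\section{Appendix}
\subsection{An Outer Bound for Exact Repair with $k\le d$}
The next lemma concerns one-way repair. It uses neither secrecy nor symmetry.

\begin{Lem}\label{Amp}
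Consider $p+q$ nodes, with $p\ge2$ and $q\ge0$, whose contents have any joint distribution. Suppose that each $S_{ij}$ is a function of $W_i$, and each $W_j$ is a function of $S_{[p+q]\to j}$. Let $\av$ denote the average over all labelings of the nodes. Let $\bar\beta\ge\av H(S_{12})$, and put
\begin{align*}
a=\av H(W_1),\quad D=pa-\av H(W_{[p]}),\quad e=\av I(W_1;S_{[p]\to1}),\quad\delta=a-q\bar\beta .
\end{align*}
Then for every integer $r\ge1$ and every $\lambda\in[0,1]$,
\begin{align}
\sum_{t=1}^{r}\Big(1+\frac{\lambda q}{p}\Big)^{t-1}\Big[p\big(\lambda\delta+(1-\lambda)e\big)-tD\Big]\le\binom p2\bar\beta.\label{amp}
\end{align}
The same holds with all entropies conditioned on a common random variable.
\end{Lem}

For $q=0$, this is the inequality with which Tian \cite{TianKD} settled the case $k=d$, building on the ordered repair bound of Duursma \cite{Duursma}. The step (\ref{step}) below adapts their argument. It is an entropic counterpart of the ordered repair inequality for lifted subspaces in \cite{TianLin}. The linear converse there also uses a deletion inequality for subspaces. We use only monotonicity in its place, which is weaker but valid for all codes.

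\begin{IEEEproof}
For a node $h$, a set $J$ of other nodes, and an integer $t\ge0$, define
\begin{align}
\Gamma_t(h,J)=\sup_Z\Big[\sum_{j\in J}I(S_{hj};Z)-t\,I(W_h;Z)\Big],
\end{align}
where $Z$ ranges over finite random variables jointly distributed with $W_h$. This measures the content of node $h$ that is reused in more than $t$ of its messages to $J$. It is nondecreasing in $J$, and $0\le\Gamma_t(h,J)\le\sum_{j\in J}H(S_{hj})$.

Fix a labeling. Let $K=[p]$, let $O$ be the set of the other $q$ nodes, and let $J_h=\{h+1,\dots,p\}$. For each node $i$, choose any channel from $W_i$ to a variable $Z_i$, and run these channels independently. Write $Z=(Z_i)_{i\in[p+q]}$, and for $h\in K$ set
\begin{align*}
Q_h=(W_{J_h},Z).
\end{align*}
Let $D_K=\sum_{h\in K}H(W_h)-H(W_K)$. By the chain rule and the independence of the channels,
\begin{align}
\sum_{h\in K}I(W_h;Q_h)=D_K+I(W_K;Z)\le D_K+\sum_{i=1}^{p+q}I(W_i;Z_i).\label{size}
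\end{align}

Now fix a receiver $j\in K$. For $h<j$, the variable $Q_h$ determines $Q_j$, $W_j$, and $S_{ij}$ for $h<i<j$. Therefore
\begin{align*}
H(W_j|Q_j)+\sum_{h<j}H(S_{hj}|Q_h)
&\le H(W_j,S_{[j-1]\to j}|Q_j)\\
&=H(S_{[j-1]\to j}|Q_j)+H(W_j|S_{[j-1]\to j},Q_j)\\
&\le\sum_{h<j}H(S_{hj}|Z_h)+H(W_j|S_{K\to j},Z_O).
\end{align*}
Equivalently,
\begin{align*}
I(W_j;Q_j)+\sum_{h<j}I(S_{hj};Q_h)\ge\sum_{h<j}I(S_{hj};Z_h)+I(W_j;S_{K\to j},Z_O).
\end{align*}
Sum over $j\in K$ and subtract $t$ times (\ref{size}), where $t\ge1$. Since $Q_h$ is admissible in the definition of $\Gamma_{t-1}(h,J_h)$, we obtain
\begin{align}
\sum_{h\in K}\Gamma_{t-1}(h,J_h)\ge{}&\sum_{h\in K}\Big[\sum_{j\in J_h}I(S_{hj};Z_h)-tI(W_h;Z_h)\Big]\nonumber\\
&+\sum_{j\in K}I(W_j;S_{K\to j},Z_O)-t\sum_{i\in O}I(W_i;Z_i)-tD_K.\label{step}
\end{align}

Let $G_t=\av\sum_{h\in K}\Gamma_t(h,J_h)$. We use (\ref{step}) in two ways. First take $Z_O$ constant, optimize the other channels, and average. This gives
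\begin{align}
G_{t-1}\ge G_t+pe-tD.\label{recA}
\end{align}
Second, by exact repair,
\begin{align*}
I(W_j;S_{K\to j},Z_O)\ge H(W_j)-\sum_{i\in O}H(S_{ij})+\sum_{i\in O}I(S_{ij};Z_i).
\end{align*}
Insert this in (\ref{step}) and optimize all channels. Each $i\in O$ then contributes $\Gamma_t(i,K)$. By monotonicity in the destination set, $\av\Gamma_t(i,K)\ge\av\Gamma_t(h,J_h)$ for every $h\in K$. So this average is at least $G_t/p$, and
\begin{align}
G_{t-1}\ge\Big(1+\frac qp\Big)G_t+p\delta-tD.\label{recB}
\end{align}
Combine (\ref{recB}) and (\ref{recA}) with weights $\lambda$ and $1-\lambda$, and iterate for $t=1,\dots,r$. Since $G_r\ge0$ and $G_0\le\binom p2\bar\beta$, we get (\ref{amp}).

For the conditional version, apply (\ref{amp}) to each conditional distribution, with $\bar\beta$ equal to its average message entropy, and average the results. Increasing $\bar\beta$ afterwards preserves the inequality.
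\end{IEEEproof}

\begin{remark}
{\em With $p=k$, $q=s$ and $\lambda=1$, the lemma shows that every exact-repair code, secure or not, satisfies
\begin{align*}
\sum_{t=1}^r\Big(\frac{d+1}{k}\Big)^{t-1}\big[t\B-(t-1)k\alpha-ks\beta\big]\le\binom k2\beta\qquad\text{for all }r\ge1.
\end{align*}}
\end{remark}

Given $T_{[j]}$, the messages sent by the nodes of $[j]$ are constants. So Lemma~\ref{Amp} applies, conditionally on $T_{[j]}$, to the remaining $d+1-j$ nodes. For $j<\ell$ and distinct $i,i'>j$, symmetry also gives
\begin{align}
H(S_{ii'}|T_{[j]})=H(S_{j+2,j+1}|T_{[j]})\le I(W_{j+2};T_{j+1}|T_{[j]})=a_j-a_{j+1}.\label{own}
\end{align}

\subsection{Proof of Theorem~\ref{Expo}}\label{ProofExpo}
Put $Y=(1+s/2k)^r$ and $\theta=1-1/s$. If $Y<2$, then (\ref{expo}) follows from $\B\le\kappa\alpha$ and $\theta^\ell\ge1-\ell/s$. So assume $Y\ge2$. Then $r\ge1$, which implies $\ell\le s/6$ and $\theta^\ell\ge5/6$.

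We follow the system through the $\ell$ wiretapped repairs. For $0\le j\le\ell$, let
\begin{align*}
K_j=\{j+1,\dots,k\},\qquad p_j=k-j,\qquad D_j=p_ja_j-H(W_{[k]}|T_{[j]})\ge0 .
\end{align*}
For $0\le j<\ell$, let
\begin{align*}
\beta_j=a_j-a_{j+1},\quad\delta_j=a_j-s\beta_j,\quad\nu_j=\max(-\delta_j,0),\quad e_j=I(W_{j+1};S_{K_j\to j+1}|T_{[j]}).
\end{align*}
Thus $D_j$ is the redundancy among the remaining nodes of a recovery set, and $\delta_j$ measures the saving in leakage relative to an MSR code. Put $N=\sum_{j<\ell}\nu_j$ and $O=\{k+1,\dots,d+1\}$. Exact repair and (\ref{own}) give
\begin{align}
a_j-e_j\le H(S_{O\to j+1}|S_{K_j\to j+1},T_{[j]})\le s\beta_j.\label{outside}
\end{align}
In particular $e_j\ge\delta_j$.

\emph{Step 1: a saving requires redundancy.} Apply Lemma~\ref{Amp} given $T_{[j]}$, with $p=p_j$, $q=s$, $\bar\beta=\beta_j$ and $\lambda=1/2$. Since $p_j\le k$, the weights in (\ref{amp}) sum to at least $2p_j(Y-1)/s$. Using $t\le r$, we get
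\begin{align*}
\frac{\delta_j+e_j}{2}\le\frac{rD_j}{p_j}+c\,s\beta_j,\qquad c=\frac1{4(Y-1)}\le\frac14 .
\end{align*}
Substitute $s\beta_j=a_j-\delta_j$, and define
\begin{align}
\Xi=\frac r\kappa\max_{j<\ell}D_j+c\alpha.\label{Xi}
\end{align}
Then $(\tfrac12+c)\delta_j+\tfrac12e_j\le\Xi$. Together with $e_j\ge\delta_j$, this gives
\begin{align}
\delta_j\le\Xi,\qquad e_j\le2\Xi+\tfrac32\nu_j.\label{de}
\end{align}

\emph{Step 2: redundancy changes slowly.} The pair $(W_{j+1},S_{K_j\to j+1})$ is a function of $W_{[k]}$ and also of $T_{j+1}$. Hence
\begin{align*}
I(W_{[k]};T_{j+1}|T_{[j]})\ge a_j-e_j+H(S_{K_j\to j+1}|T_{[j]}).
\end{align*}
By symmetry and submodularity, the entropy given $T_{[j]}$ of the messages to node $j+1$ from $m$ remaining helpers is a concave function of $m$. With (\ref{outside}), this gives $H(S_{K_j\to j+1}|T_{[j]})\ge(p_j-1)(a_j-e_j)/s$. Therefore
\begin{align}
D_j-D_{j+1}&=a_j+(p_j-1)\beta_j-I(W_{[k]};T_{j+1}|T_{[j]})\nonumber\\
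&\le e_j+\frac{p_j-1}{s}(e_j-\delta_j)\nonumber\\
&\le\frac ds(e_j+\nu_j)\le\frac ds\Big(2\Xi+\frac52\nu_j\Big).\label{slow}
\end{align}
The last line uses $e_j\ge0$, $s+p_j-1\le d$ and (\ref{de}). Sum (\ref{slow}) over $j$ and insert the result in (\ref{Xi}). Since $rd/(\kappa s)\le1/(6\ell)$,
\begin{align*}
\Xi\le\frac{rD_\ell}{\kappa}+\frac\Xi3+\frac{5N}{12\ell}+c\alpha,
\end{align*}
and hence
\begin{align}
\Xi\le\frac{3rD_\ell}{2\kappa}+\frac{5N}{8\ell}+\frac32c\alpha.\label{Xi2}
\end{align}

\emph{Step 3: the redundancy costs more than the saving gains.} By definition, $a_{j+1}=\theta a_j+\delta_j/s$. So
\begin{align*}
a_\ell=\theta^\ell a_0+\frac1s\sum_{j<\ell}\theta^{\ell-1-j}\delta_j\le\theta^\ell\alpha+\frac1s\Big(\ell\,\Xi-\frac56N\Big).
\end{align*}
By (\ref{basic}), $\B\le\kappa a_\ell-D_\ell$. With (\ref{Xi2}), this becomes
\begin{align*}
\B\le\kappa\theta^\ell\alpha+\Big(\frac{3\ell r}{2s}-1\Big)D_\ell+\Big(\frac58-\frac56\Big)\frac{\kappa N}{s}+\frac{3c}{2}\cdot\frac{\kappa\ell\alpha}{s}.
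\end{align*}
The two middle terms are not positive, because $\ell r/s\le1/6$. Finally, $3c/2\le2/Y$ for $Y\ge2$. This proves (\ref{expo}).

\subsection{Proof of Theorem~\ref{Sharp}}\label{ProofSharp}
We begin with the bound that holds for all parameters. Let $a=a_\ell$ and $\bar\beta=H(S_{\ell+1,\ell+2}|T_{[\ell]})$. By (\ref{own}), $a_j-a_{j+1}\ge\bar\beta$ for each $j<\ell$, so
\begin{align}
\alpha\ge a+\ell\bar\beta.\label{budget}
\end{align}
Apply Lemma~\ref{Amp} given $T_{[\ell]}$, with $p=d+1-\ell=\kappa+s$, $q=0$ and $\lambda=1$. Here $D=pa-H(W_{[d+1]}|T_{[\ell]})$. Each node is determined by the others, so $D\ge a>0$. By (\ref{basic}), $D\le pa-\B$. Let $\tau=pa/D>1$ and $r=\lfloor\tau\rfloor$. Since $(\tau-r)(\tau-r-1)\le0$, the lemma gives
\begin{align*}
p(p-1)\bar\beta\ge\big(2r\tau-r(r+1)\big)D\ge\tau(\tau-1)D=p(\tau-1)a .
\end{align*}
Put $y=\B/a$ and $x=p-y$. By (\ref{simple}), $y\le\kappa$, and so $x\ge s$. Also $D\le xa$, which gives $\tau-1\ge y/x$ and $\bar\beta\ge\B/(x(d-\ell))$. From (\ref{budget}) and $\kappa-y=x-s$,
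\begin{align}
\frac{\kappa\alpha}{\B}-1\ge\frac{x-s}{y}+\frac{\kappa}{d-\ell}\cdot\frac\ell x\ge\frac{k-\ell}{d-\ell}\,\omega_0.\label{lowall}
\end{align}

For part (a), we may pass to a subsequence along which $s/\sqrt{k\ell}$ is bounded or tends to infinity. In the first case $s=o(k)$, and (\ref{lowall}) gives $\omega\ge(1-o(1))\omega_0$. In the second case $\omega_0=\ell/s\to0$, and the right side of (\ref{decay}) tends to zero. Theorem~\ref{Expo} then gives
\begin{align*}
\frac1{1+\omega}\le\Big(1-\frac1s\Big)^\ell+o\Big(\frac\ell s\Big)=1-(1-o(1))\frac\ell s ,
\end{align*}
so again $\omega\ge(1-o(1))\omega_0$.

For part (b), the second inequality in (\ref{simple}) gives $a_\ell\ge\B/\kappa$ and $b_\ell\ge\B/(\kappa s+\binom\kappa2)$. The first inequality in (\ref{simple}) then gives $\oi\ge2\ell/(2s+\kappa-1)$.

\subsection{Proof of Theorem~\ref{Two}: $\ell=k-2$}\label{ProofTwo}
Here $d-\ell=s+1$. Write $a=a_\ell$, $b=b_\ell$, and
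\begin{align*}
g_j=H(W_k|T_{[j]},W_{[k-1]}),\qquad g=g_\ell\le a,\qquad\psi=H(S_{k,k-1}|T_{[\ell]},W_{k-1}).
\end{align*}
By (\ref{basic}) and Lemma~\ref{Leak},
\begin{align}
\B\le a+g,\qquad\alpha\ge a+\sum_{j<\ell}b_j,\qquad\beta\ge b_0.\label{three}
\end{align}

We first bound $\psi$ from below. The transcript $T_{k-1}$ determines both $W_{k-1}$ and $S_{k,k-1}$, so $(s+1)b\ge a+\psi$. By subadditivity and symmetry, $H(S_{k,k-1}|T_{[\ell]})\ge b$. Therefore
\begin{align}
g\le\psi+H(W_k|S_{k,k-1},T_{[\ell]})\le\psi+a-b\le\frac{s}{s+1}(a+\psi).\label{psi}
\end{align}

Next we show that $\psi$ is paid again in every wiretapped repair. For $j<\ell$,
\begin{align*}
g_j-g_{j+1}=I(W_k;T_{j+1}|T_{[j]},W_{[k-1]})&\ge H(S_{k,j+1}|T_{[j]},W_{[k-1]})\\
&=H(S_{k,k-1}|T_{[j]},W_{[k-1]})\ge\psi,
\end{align*}
where the last equality exchanges nodes $j+1$ and $k-1$. By (\ref{cut}) with $h=k$,
\begin{align}
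sb_j\ge g_j\ge g+(\ell-j)\psi,\qquad0\le j\le\ell.\label{bj}
\end{align}

Suppose first that $(s+1)g\le sa$. Set $x_1=a/(s+1)$ and $x_2=0$. Then $b_j\ge b\ge x_1$ for all $j$. So (\ref{three}) gives $\B\le(2s+1)x_1$, $\alpha\ge dx_1$ and $\beta\ge x_1$.

Otherwise, set $x_1=a-g$ and $x_2=((s+1)g-sa)/s^2$. Both are nonnegative, and
\begin{align*}
a=(s+1)x_1+s^2x_2,\qquad g=sx_1+s^2x_2 .
\end{align*}
By (\ref{psi}), $\psi\ge sx_2$. Then (\ref{bj}) gives $b_j\ge x_1+(s+\ell-j)x_2$. Substituting in (\ref{three}),
\begin{align*}
\B\le(2s+1)x_1+2s^2x_2,\qquad\alpha\ge dx_1+\Big(s^2+\ell s+\binom{\ell+1}2\Big)x_2=dx_1+Ax_2,\qquad\beta\ge x_1+(d-1)x_2 .
\end{align*}
In both cases $(x_1,x_2)$ is feasible in the maximum of Theorem~\ref{Two}, which proves the converse.

\end{document}
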